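# Non-uniform trembles can require exponentially many bits in two-player zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

An extensive-form perfect equilibrium is a limit of equilibria of perturbed games, in which every action has a minimum probability called its tremble. Exact algorithms for two-player games rely on the fact that a uniform tremble with polynomially many bits is already small enough. We determine how far this fact extends. Consider two-player perfect-recall games with $N$ nodes whose chance-weighted payoffs scale to integers of magnitude at most $K$, and let the trembles take at most $p$ distinct values. We show that trembles below $K^{-(CN/p)^p}$ force every perturbed equilibrium to be near a perfect one. For $p\le cN$, trembles below $K^{-(cN/p)^p}$ do not, even in zero-sum games of depth seven. Here $c$ and $C$ are absolute constants. Unrestricted trembles may therefore have to be doubly exponentially small. We also show that the halving algorithm of Farina, Gatti and Sandholm needs $\Omega(N\log K)$ iterations in the worst case.

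## 1 Introduction

*Extensive-form perfect equilibria (EFPEs)* [Selten, 1975] and *quasi-perfect equilibria (QPEs)* [van Damme, 1984] refine Nash equilibrium by requiring sensible play after mistakes. Both are defined by letting mistake probabilities tend to zero. A numerical method works with positive probabilities, so it needs to know when they are small enough to reveal a limit.

Farina, Gatti and Sandholm [2018] answer this question for two-player zero-sum games. To compute an EFPE, they give all actions the same tremble $\epsilon$ and obtain a *trembling linear program (TLP)*. Their Theorem 7 provides a threshold with polynomially many bits below which every optimal basis is *stable*, meaning that it is optimal for all sufficiently small $\epsilon$. Their algorithm halves $\epsilon$ until it finds a stable basis.

Selten's definition allows a separate tremble for each action, and the perturbed zero-sum game is a linear program whatever the trembles are. Uniformity may therefore look like a notational convenience. We show that the polynomial threshold depends on it. Each additional tremble value raises the degree of the polynomial by one.

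### 1.1 Prior state of the art

Thresholds with polynomially many bits were given by Miltersen and Sørensen [2010] for QPEs and by Farina and Gatti [2017] for EFPEs. These results, like the TLP theorem, concern trembles that are prescribed polynomials in one parameter.

For unrestricted trembles and any number of players, a doubly exponentially small magnitude suffices. This was shown by Etessami *et al.* [2014] for the normal form and by Etessami [2021] for the extensive form. The doubly exponential lower bounds that we know of use at least three players. Etessami and Yannakakis [2010] proved one for approximate Nash equilibria. Anagnostides *et al.* [2025] proved one for perfect equilibria of three-player potential games. Those constructions exploit the nonlinear equilibrium conditions of three-player games. In two-player zero-sum games, the equilibria for any fixed trembles form a polytope of realization plans.

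Our upper bound follows the strategy that Jeronimo *et al.* [2013] use to bound polynomial minima: deform the problem, eliminate variables from the Lagrange conditions, and extract a lowest-order coefficient. Applied directly to the equilibrium conditions, a general bound of that kind gives exponentially many bits even for one tremble value. Our lower bounds use repeated powering, a standard source of tiny numbers that also appears in their Example 13.

### 1.2 Our contributions

We show that, with at most $p$ distinct tremble values, the worst-case threshold has between $(cN/p)^p\log_2K$ and $(CN/p)^p\log_2K$ bits, for all $p\le cN$ (Theorem 2). For fixed $p$ this is $\Theta(N^p\log K)$. For unrestricted trembles and constant $K$ it is $2^{\Theta(N)}$.

The lower bound holds in zero-sum games. *Every* equilibrium of the perturbed game has realization plans far from those of *every* EFPE, including EFPEs that arise from other trembles (Theorem 5). A second construction gives a similar bound for trembles that are uniform up to a relative error of $K^{-\Omega(N)}$, although there the wrong decision lies off the equilibrium path (Theorem 6).

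The upper bound holds in all two-player games with perfect recall. It also shows that QPEs behave differently: $O(N\log K)$ bits suffice with no uniformity assumption (Proposition 9). Finally, we prove that the halving algorithm can take $\Omega(N\log K)$ iterations (Theorem 10).

## 2 Extensive-form games and trembling-hand refinements

All games are finite and have two players and perfect recall. For an integer $K\ge2$, a game is *$K$-bounded* if its payoffs can be scaled by a positive constant so that, at every leaf, each payoff times the leaf's chance probability is an integer of magnitude at most $K$.

We use the sequence form [von Stengel, 1996]. Different information sets have different actions, and we identify an action with its owner's sequence ending in it. We write $a\in h$ if $a$ is available at information set $h$, and $q(h)$ for the owner's sequence leading to $h$. A behavior profile $\beta$ has realizations $r(\emptyset)=1$ and $r(a)=\beta(a)\,r(q(h))$. The *distance* between two profiles is the largest difference in any $\beta(a)$ or any $r(a)$.

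A *tremble vector* $\eta$ assigns a positive number to each action, with sum less than one at each information set. The perturbed game $\Gamma(\eta)$ imposes $\beta(a)\ge\eta_a$. An EFPE is a limit of equilibria of games $\Gamma(\eta)$ along some sequence $\eta\to0$.

Under a fully mixed profile, the *value* of action $a$ is the contribution of the leaves below $a$ to the owner's expected payoff, divided by $r(a)$. We use the following standard characterization [Selten, 1975]:

> A profile with $\beta\ge\eta$ is an equilibrium of $\Gamma(\eta)$ if and only if every action with $\beta(a)>\eta_a$ has the best value at its information set.

In our zero-sum constructions we measure all values in Player 1's payoff, so Player 2 prefers lower values.

A fully mixed profile is *$\epsilon$-quasi-perfect* if $\beta(a)\le\epsilon$ for every action that is suboptimal when its owner is assumed to play optimally afterwards. QPEs are the limits of such profiles as $\epsilon\downarrow0$ [van Damme, 1984].

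## 3 Safe tremble magnitudes

We define the threshold in terms of strategies, so that it does not depend on a particular linear program.

**Definition 1** (Safe magnitude). *A number $\epsilon>0$ is* $p$-safe *for $\Gamma$ if, for every tremble vector $\eta$ with at most $p$ distinct entries, all at most $\epsilon$, every equilibrium of $\Gamma(\eta)$ is within distance $1/2$ of an EFPE of $\Gamma$.*

Our main result is the following. All proofs are in Appendix A.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all integers $K\ge2$ and $1\le p\le cN$.*

*(a) The number $K^{-(CN/p)^p}$ is $p$-safe for every $K$-bounded game with at most $N$ nodes.*

*(b) The number $K^{-(cN/p)^p}$ is not $p$-safe for some $K$-bounded zero-sum game with at most $N$ nodes and depth at most seven.*

Taking $p=N$ in Definition 1 removes the restriction on the trembles.

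**Corollary 3.** *The supremum of the magnitudes that are $N$-safe for all $2$-bounded games with at most $N$ nodes is $2^{-2^{\Theta(N)}}$. The same holds for the subclass of zero-sum games with payoffs in $\{-1,0,1\}$ and a single, uniform chance move.*

These statements concern thresholds that depend only on the game and on $p$. They are consistent with the polynomial-time computation of one EFPE, where the algorithm chooses its own trembles.

## 4 Zero-sum games that require small trembles

We specify a game by a bilinear form. Each player has a set of binary *decisions*. Each decision is either a root or follows one action of an earlier decision of the same player.

**Observation 4.** *Let $\Phi$ be a sum of $m$ terms $\alpha\,r(q_1)r(q_2)$, where $\alpha$ is an integer with $|\alpha|\le K$ and $q_1,q_2$ are sequences of the two players with total length at most six. Suppose every decision occurs along one of these sequences. Then there is a $K$-bounded zero-sum game with at most $13m+1$ nodes and depth at most seven whose information sets are the decisions and in which Player 1's expected payoff is $\Phi/m$.*

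A coefficient larger than $K$ is split among several terms. The value of an action $a$ is, up to the factor $1/m$, the sum of the terms whose sequences contain $a$, divided by $r(a)$.

Below, a *test* is a linear form in Player 1's realizations, and a *color* is an element of $\{0,\dots,p-1\}$.

### 4.1 Errors in the realization plans

**Theorem 5.** *For all integers $p,n\ge1$ and $K\ge2$, there is a $K$-bounded zero-sum game $\Gamma$ with $O(pn)$ nodes and depth at most seven with the following property. For every $\epsilon$ with*
$$K^{-20pn^p}\le\epsilon\le(400pnK)^{-2},$$
*there is a tremble vector $\eta$ with at most $p$ distinct entries, all in $[\epsilon^{3/2},\epsilon]$, such that every equilibrium of $\Gamma(\eta)$ differs from every EFPE by at least $7/8$ in some realization. If $\epsilon$ is an even power of $1/K$, all entries of $\eta$ are powers of $1/K$.*

The last sentence shows that the bad trembles need only about $3/2$ times as many bits as $\epsilon$.

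The game multiplies probabilities by ratios of trembles. The difficulty is that an EFPE may use unrelated trembles at different information sets. We make Player 1's own choices certify that her trembles are comparable to a few reference trembles of Player 2.

**Player 1.** Let $L=20pn$. Player 1 has $L$ root decisions whose first actions have probabilities $g_1,\dots,g_L$, and we set $g_0=1$. She has another root decision with an action *slip* of probability $t$.

She also has a set of colored *registers*. Register $v$, of color $j(v)$, consists of three decisions:

1. a root decision between *in* and *out*;
2. after *in*, a decision between *up* and *down*;
3. after *up*, a decision between *slip* and *hold*.

Let $x_v$, $d_v$ and $w_v$ be the realizations of *up*, *down* and *slip*.

**Gates.** A *gate* has an input $u$ and two registers of its own, a *source* $\sigma$ and a *target* $\tau$. Its output is $x_\tau$. Set $\omega_0=g_L$. For $j=1,\dots,p-1$, block $j$ has gates $0,\dots,2n$.

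- Gate $0$ has source color $0$, target color $j$, and input $\omega_{j-1}$.
- Gates $1,\dots,2n$ have source color $j$ and target color $0$. Gate $1$ has input $\omega_{j-1}$, and each later gate takes the previous gate's output. The output of gate $2n$ is $\omega_j$.

There are no other registers. The tests are
$$Kg_k-g_{k-1}\ \ (1\le k\le L),\qquad x_\sigma-u\ \text{ and }\ w_\tau-w_\sigma\ \ (\text{for each gate}),\qquad 5t-\omega_{p-1}.$$

**Player 2.** For each color $j$, Player 2 has a root decision with a *slip* of probability $s_j$. The slip of color $0$ is followed by a decision with a second slip, of realization $b$. For each test $\ell$ he has a separate chain of three decisions between *challenge* and *pass*, which continues only after *challenge*. Let $y_\ell$ be the realization of the third challenge.

**Payoff.** The game is given by
$$\Phi=\sum_js_j+b-6t+\sum_v\big(2s_{j(v)}x_v-2w_v+b\,d_v\big)+\sum_\ell y_\ell\,\ell .$$

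In the intended play, gate $0$ forces $s_j/s_0$ to be at least of order $\omega_{j-1}$, and the other gates multiply repeatedly by that ratio. The final output is a tiny positive number. The last test passes only while the tremble $t$ is at least a fifth of that number.

### 4.2 Errors under nearly uniform trembles

**Theorem 6.** *For all integers $p,n\ge1$ and $K\ge2$, there is a $K$-bounded zero-sum game $\Gamma'$ with $O(pn)$ nodes and depth at most seven in which Player 2 has an off-path decision between* accept *and* reject *such that:*

*(a) Every EFPE plays* reject *with probability one.*

*(b) For every $\epsilon\in[K^{-pn^p},1/6]$, there is a tremble vector $\eta$ with at most $p$ distinct entries, all in $[\epsilon,(1+K^{-pn})\epsilon]$, such that* reject *is strictly worse than* accept *in every equilibrium of $\Gamma'(\eta)$. For $p=1$, all entries equal $\epsilon$.*

The game encodes a system of equations. Let $n_0=pn$ and $n_j=n$ for $1\le j<p$. The unknowns are $\xi_{j,k}$ for $0\le j<p$ and $1\le k\le n_j$. With the conventions $\xi_{j,0}=1$ and $\theta_p=\theta_0$, consider the expressions
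$$K\theta_0\xi_{0,k}-\theta_0\xi_{0,k-1},\qquad \theta_0\xi_{j,k}-(\theta_j-\theta_0)\xi_{j,k-1}\ \ (j\ge1),\qquad \theta_{j+1}-\theta_0-\theta_0\xi_{j,n_j}\ \ (j\ge0).\tag{1}$$
Each is a sum of at most three monomials $\alpha\theta_jX$, where $X$ is an unknown or the constant $1$.

**Player 1.** For each unknown she has a root decision between $+$ and $-$, and the unknown is read as $r(+)-r(-)$.

For each occurrence of a monomial $\alpha\theta_jX$ she has two *carriers* $v^+,v^-$ of color $j$. A carrier $v$ is a root decision between *up* and *down*, followed after *up* by a decision with a *slip*. Let $x_v$ and $w_v$ be the realizations of *up* and *slip*. Fix one carrier $\circ$ of color $0$.

The tests are $4x_{v^\pm}-2\mp X$ for each carrier, and $\sum\alpha(w_{v^+}-w_{v^-})$ for each expression in (1), summed over its monomials.

**Player 2.** He has the slips $s_j$ and $b$ of Section 4.1. The slip $b$ is followed by the decision between *accept* and *reject*. Let $\rho=r(\textit{reject})$. Directly after *reject* come a decision with a slip of realization $\varphi$ and, for each test $\ell$, a decision between $+$ and $-$ with $y_\ell=r(+)-r(-)$.

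**Payoff.** Let $M=O(pnK)$ be one plus the sum of the absolute coefficients of all tests. The game is given by
$$\Phi'=\sum_js_j+Mb+K\sum_v\big(s_{j(v)}x_v-w_v\big)+2\varphi w_\circ+\sum_\ell y_\ell\,\ell .$$

## 5 Trembling linear systems with several parameters

A *$p$-parameter system* is a finite list of constraints $f\ge0$, $f>0$ or $f=0$ on parameters $\theta_0,\dots,\theta_{p-1}$ and a vector of unknowns $\mathbf x$. Each $f$ is a sum of integer multiples of the monomials $1$, $\theta_j$, $x_k$ and $\theta_jx_k$. The *size* of the system is its total number of terms.

**Theorem 7.** *There is an absolute constant $C_1$ with the following property. Consider a $p$-parameter system of size $m\ge p$ with coefficients of magnitude at most $K$, where $K\ge2$. Suppose its solution set $S$ is nonempty and bounded, and that $\mu=\inf_S\theta_0$ is positive. Then*
$$\mu>K^{-(C_1m/p)^p}.$$

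Once the set of best actions is fixed, the equilibrium conditions form such a system. This gives the next two results. A $K$-bounded game is also $K'$-bounded for every $K'\ge K$, so they cover any desired accuracy.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be a $K$-bounded game with at most $N$ nodes, and let $1\le p\le N$. If $\eta$ has at most $p$ distinct entries, all at most $K^{-(CN/p)^p}$, then every equilibrium of $\Gamma(\eta)$ is within distance $1/K$ of an EFPE.*

**Proposition 9.** *For an absolute constant $C$, in every $K$-bounded game with at most $N$ nodes, every $\epsilon$-quasi-perfect profile with $0<\epsilon\le K^{-CN}$ is within distance $1/K$ of a QPE.*

The two refinements differ because a player's own future trembles enter her action values only in an EFPE.

## 6 A lower bound for the halving algorithm

The EFPE program of Farina *et al.* [2018] is a player's max-min linear program in the uniformly perturbed game. It uses the nonnegative variables $\tilde r(a)=r(a)-\epsilon\,r(q(h))$ for $a\in h$.

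**Theorem 10.** *Consider Player 2's EFPE program for the game of Theorem 6 with $p=1$. No basis that is optimal at some $\epsilon\in[K^{-n},1/6]$ is stable. Hence halving from $\epsilon=1/10$ takes $\Omega(N\log K)$ iterations in the worst case over $K$-bounded zero-sum games with at most $N$ nodes.*

The determinant estimate of Farina *et al.* gives $O(N\log(NK))$ iterations, so it is optimal up to a logarithmic factor. A faster schedule for $\epsilon$ would save iterations, but it would still have to reach a tremble with $\Omega(N\log K)$ bits.

## 7 Conclusions

In two-player games, the worst-case precision that makes trembles negligible is governed by the number $p$ of distinct tremble values. We determined it for $p\le cN$, up to the constant in the base of $(N/p)^p$. The polynomial guarantee for uniform trembles extends to every fixed $p$ and fails when $p$ grows without bound, even in shallow zero-sum games.

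Our nearly uniform example errs only off the equilibrium path. We do not know whether nearly uniform trembles of doubly exponentially small magnitude can also produce realization plans far from those of every EFPE in a zero-sum game.

## A Proofs

### A.1 From bilinear forms to games

*Proof of Observation 4.* Chance selects a term uniformly. Player 1 faces the decisions along $q_1$, and then Player 2 faces those along $q_2$. Any departure from these sequences ends the game with payoff $0$. Completing both pays $\alpha$ to Player 1.

All nodes representing the same decision form one information set. A decision determines its owner's earlier decisions and actions, so recall is perfect. Each term contributes at most six decision nodes and seven leaves. Scaling payoffs by $m$ shows that the game is $K$-bounded. ∎

After large coefficients are split, both $\Phi$ and $\Phi'$ have $O(pn)$ terms, each of total length at most six. This gives the size and depth claims of Theorems 5 and 6.

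### A.2 Errors in the realization plans

*Proof of Theorem 5.* Under any fully mixed profile, a register's slip has value $-2\pm y_\ell<0$, where $\ell$ is the one test containing it. The slip $t$ has value at most $-1$. Each slip of Player 2 has value at least $1$. The alternative to every slip has value $0$. Therefore, **in every perturbed equilibrium, each slip is played with exactly its tremble.**

**Step 1: every EFPE has some $d_v=0$ or some $y_\ell=1$.** Suppose not, and take perturbed equilibria converging to a counterexample, with arbitrary trembles tending to zero. Along this sequence $t\to0$ and $b/s_0\to0$.

Whenever a test $\ell$ is negative, its three challenges have negative value, so its three passes are played with exactly their trembles. If this happened infinitely often, $y_\ell$ would tend to $1$. So eventually all tests are nonnegative.

Let $P_v$ be the sum of the terms of $\Phi$ containing $x_v$ or $w_v$. Since $d_v$ has a positive limit, *in* and *down* are eventually played above their trembles, so both are best actions. For *down* this says $P_v/x_v\le b$. For *in* it says $P_v+b\,d_v\ge0$. Hence
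$$-b\le P_v\le b.$$

Consider a gate with input $u$, source $\sigma$ and target $\tau$. The realization $x_\sigma$ occurs in tests only with a positive sign, and $x_\tau$ only with a negative sign. Since $0\le y_\ell\le1$,
$$b\ge P_\sigma\ge2s_{j(\sigma)}x_\sigma-3w_\sigma,\qquad -b\le P_\tau\le2s_{j(\tau)}x_\tau-w_\tau .$$
The gate's tests give $x_\sigma\ge u$ and $w_\tau\ge w_\sigma$. Combining these four inequalities,
$$s_{j(\sigma)}\,u\le3s_{j(\tau)}\,x_\tau+2b.\tag{2}$$

We show by induction that $\liminf\omega_j>0$. The first $L$ tests give $\omega_0\ge K^{-L}$. Suppose $\liminf\omega_{j-1}>0$. For gate $0$ of block $j$, (2) gives
$$\omega_{j-1}\le3s_j/s_0+o(1),$$
so $\liminf s_j/s_0>0$. For each remaining gate of the block, (2) gives
$$x_\tau\ge\frac{s_j}{3s_0}\,u-o(1).$$
Applying this $2n$ times yields $\liminf\omega_j>0$. But the last test gives $\omega_{p-1}\le5t\to0$, a contradiction.

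**Step 2: the trembles.** Fix $\epsilon$ in the stated range. The range is nonempty because $K^{10pn}\ge400pnK$. Define
$$a_0=K^{-L},\qquad z_j=\sqrt{\max\{a_{j-1},\epsilon\}},\qquad a_j=a_{j-1}z_j^{2n}\qquad(j\ge1).$$
The $a_j$ decrease, and $\sqrt\epsilon\le z_j\le z_1\le1/(400pn)$.

We have $a_{p-1}\le\epsilon$. Otherwise $a_j=a_{j-1}^{n+1}$ for all $1\le j<p$, and then $a_{p-1}=K^{-L(n+1)^{p-1}}\le K^{-20pn^p}\le\epsilon$, a contradiction.

For $1\le j<p$, give tremble $\epsilon z_j$ to the slip $s_j$ and to the slips of all registers of color $j$. Give tremble $\epsilon$ to every other action. If $\epsilon$ is an even power of $1/K$, then by induction so is each $a_j$, and each $z_j$ is a power of $1/K$.

**Step 3: a comparison strategy.** Let Player 1 play every slip with its tremble and every *in* with probability $1-\epsilon$. Let her set $g_k=K^{-k}+3\epsilon$, and set $x_\sigma=u+\epsilon$ at every gate. In block $j$, let
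$$x_\tau=6z_j\ \text{ at gate }0,\qquad x_\tau=a_{j-1}z_j^k+3\epsilon\ \text{ at gate }k\ge1.$$
Every $x_v$ lies in $[3\epsilon,6z_1]$, so the strategy is feasible. Also $\omega_j=a_j+3\epsilon$.

Under this strategy every test is at least $\epsilon^2$. Indeed, the test $w_\tau-w_\sigma$ equals
$$\epsilon\,(6z_j^2-a_{j-1}-4\epsilon)\ge\epsilon^2\ \text{ at gate }0,\qquad \epsilon^2(3-4z_j)\ge\epsilon^2\ \text{ at the other gates},$$
and all remaining tests are at least $\epsilon$. Writing $\hat d_v$ for this strategy's realization of *down*, we have $1-\hat d_v=\epsilon+x_v\le7z_1$.

**Step 4: the perturbed equilibria.** Take any equilibrium of $\Gamma(\eta)$. It has $b=\epsilon^2$, $t=\epsilon$ and $w_v=s_{j(v)}x_v$. These identities still hold if Player 1 deviates to the comparison strategy. That deviation is unprofitable, so
$$\epsilon^2\sum_vd_v+\sum_\ell y_\ell\,\ell\ \ge\ \epsilon^2\sum_v\hat d_v+\epsilon^2\sum_\ell y_\ell .$$
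Player 2 can change any single $y_\ell$ to $\epsilon^3$, so $y_\ell\,\ell\le\epsilon^3\ell\le3K\epsilon^3$. There are at most $6pn$ registers and $27pn$ tests. Therefore
$$\sum_v(1-d_v)+\sum_\ell y_\ell\le42pn\,z_1+81pnK\epsilon<\frac18 .$$
Thus every $d_v\ge7/8$ and every $y_\ell\le1/8$. Together with Step 1, this proves the theorem. ∎

### A.3 Errors under nearly uniform trembles

*Proof of Theorem 6.* Consider any perturbed equilibrium. Since $|y_\ell|\le b$, the choice of $M$ gives the slip $b$ value at least $1$. The slips $s_j$ then also have value at least $1$. The slip $\varphi$ has value $2w_\circ>0$. So all of Player 2's slips are played with exactly their trembles.

The value of *accept* is $0$. The value $Q$ of *reject* satisfies
$$\rho\,Q=2\varphi w_\circ+\sum_\ell y_\ell\,\ell .$$

(a) Suppose an EFPE plays *accept* with positive probability, and take perturbed equilibria converging to it. Eventually $Q\ge0$. Once all trembles are at most $1/4$, optimality of the sign decisions gives $y_\ell\,\ell\le-\rho|\ell|/2$. Since $\varphi/\rho\to0$, every test is $o(w_\circ)$.

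In particular, $x_{v^\pm}=(2\pm X)/4+o(w_\circ)$, where $|X|\le1$. So *up* and *down* are both eventually played above their trembles. As *down* has value $0$, so does *up*. This means
$$w_v=s_{j(v)}x_v+O(b)=s_{j(v)}x_v+o(s_0).$$
It follows that $w_\circ=O(s_0)$, and then that
$$w_{v^+}-w_{v^-}=s_jX/2+o(s_0).$$
The remaining tests now show that every expression in (1) tends to zero when evaluated at $\theta_j=s_j/s_0$.

Put $\zeta_j=K^{-pn^j}$ for $1\le j\le p$. The first family in (1) gives $\xi_{0,n_0}\to\zeta_1$, and the third gives $\theta_1\to1+\zeta_1$. If $j<p$ and $\theta_j\to1+\zeta_j$, the second family gives $\xi_{j,n}\to\zeta_j^n=\zeta_{j+1}$, and the third gives $\theta_{j+1}\to1+\zeta_{j+1}$. Hence $\theta_p\to1+\zeta_p$, contradicting $\theta_p=\theta_0=1$.

(b) Let $J\le p$ be the least positive index with $\zeta_J\le\epsilon$. Set $\theta_j=\epsilon(1+\zeta_j)$ for $1\le j<J$, and $\theta_j=\epsilon$ otherwise. Give tremble $\theta_j$ to the slip $s_j$ and to the slips of carriers of color $j$. Give tremble $\epsilon$ to every other action.

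In any equilibrium, $b=\epsilon^2$. A carrier's slip then has value at most $-K+(K+2)\epsilon^2<0$, so $w_v=s_{j(v)}x_v$.

Consider the deviation in which Player 1 sets
$$\xi_{0,k}=K^{-k},\qquad \xi_{j,k}=\zeta_j^k\ \ (1\le j<J),\qquad \xi_{j,k}=0\ \ (j\ge J)$$
for $k\ge1$, sets $x_{v^\pm}=(2\pm X)/4$, and plays every slip with its tremble. It is feasible because all root probabilities lie in $[1/4,3/4]$.

Under the deviation, exactly one expression in (1) is nonzero, and it equals $-\epsilon\zeta_J$. So one test has magnitude at most $\epsilon^2/2$ and the others vanish. Moreover $w_\circ\ge\epsilon/4$.

The deviation changes only the last two summands of $\Phi'$, and it is unprofitable. Since $\varphi=\epsilon\rho$ and $|y_\ell|\le(1-2\epsilon)\rho$, the equilibrium satisfies
$$\rho\,Q\ge\frac{\rho\epsilon^2}{2}-(1-2\epsilon)\frac{\rho\epsilon^2}{2}>0 .$$
Thus *reject* is strictly worse for Player 2. ∎

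### A.4 Systems with several parameters

We use Siegel's lemma [Bombieri and Gubler, 2006, Lemma 2.9.1]: a homogeneous system of $Y$ linear equations in $X>Y$ unknowns, with integer coefficients of magnitude at most $A\ge1$, has a nonzero integer solution with entries of magnitude at most $(XA)^{Y/(X-Y)}$.

*Proof of Theorem 7.*

**Step 1: making the system sparse.** Give each occurrence of an unknown its own copy, and join the copies of each unknown by a chain of equations. Compute each constraint through partial sums, with one new unknown per term. Replace every equation by two weak inequalities.

The new unknowns are polynomial functions of the old variables, so $S$ stays bounded and $\mu$ is unchanged. There are now at most $2m$ unknowns and $6m$ inequalities $f_i\ge0$ or $f_i>0$. Each $f_i$ has at most three terms, and each unknown occurs in at most six terms.

**Step 2: a relation with small coefficients.** For a set $I$ of inequalities, let
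$$\Lambda_I(\theta,\mathbf x,\lambda)=\sum_{i\in I}\lambda_if_i(\theta,\mathbf x)-\theta_0 .$$
We claim that there is a nonzero integer polynomial $R_I$ with
$$R_I(\nabla\Lambda_I,\theta_0)\equiv0,\tag{3}$$
whose coefficients have magnitude at most $H$, where $1+H\le K^{(C_1m/p)^p}$. The gradient is taken in all of $\lambda$, $\mathbf x$ and $\theta$.

Let $k=|I|$ and let $l$ be the number of unknowns, so $k+l\le8m$. The partial derivatives of $\Lambda_I$ satisfy the following bounds, where the norm is the sum of absolute coefficients.

| Derivatives in | Number | Degree in $\theta$ | Degree in $\mathbf x$ | Degree in $\lambda$ | Norm |
|---|---|---|---|---|---|
| $\lambda$ | $k$ | $1$ | $1$ | $0$ | $3K$ |
| $\mathbf x$ | $l$ | $1$ | $0$ | $1$ | $6K$ |
| $\theta$ | $p$ | $0$ | $1$ | $1$ | $19mK$ |

Put $\nu=\lceil m/p\rceil$, $D=(20000\nu)^p$ and $E=D/\nu$. Let $R_I$ use all monomials of total degree at most $D$ in the first group, at most $D$ in the second, at most $E$ in the third, and at most $D$ in $\theta_0$. The number of its coefficients is
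$$X=\binom{D+k}{k}\binom{D+l}{l}\binom{E+p}{p}(D+1).$$
After substitution, each monomial has degree at most $D+E$ in $\lambda$, at most $D+E$ in $\mathbf x$, and at most $3D$ in $\theta$. So (3) is a homogeneous linear system with
$$Y=\binom{D+E+k}{k}\binom{D+E+l}{l}\binom{3D+p}{p}$$
equations. Comparing the binomial coefficients factor by factor,
$$\frac YX\le\Big(1+\frac1\nu\Big)^{k+l}\frac{(3\nu)^p}{D}\le\frac{(3e^8\nu)^p}{D}\le\frac12 .$$

The norm is submultiplicative, so the coefficients of this linear system have magnitude at most $A=(6K)^{2D}(19mK)^E$. Siegel's lemma gives $R_I$ with coefficients of magnitude at most $XA$.

From $m\le p\nu\le2^{p+\nu}$ we get $m^E\le2^{2pD}$. Also $X\le2^{4D+9m}\le2^{13pD}$. Hence $XA\le K^{O(pD)}$. Since $pD\le(80000\,m/p)^p$, the claim follows.

**Step 3: deforming the minimization.** Write $\mathbf y=(\theta,\mathbf x)$. Let $B$ be a closed ball whose interior contains all points within distance $1$ of $S$. Let $\Delta\ge1$ bound the total degrees of all the $R_I$.

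Let $\mathbf u$ have one coordinate $u_i$ for each inequality, and a further block $\mathbf u'$ with one coordinate for each entry of $\mathbf y$. List all coordinates as $u_1,u_2,\dots$, beginning with those of the strict inequalities. For $0<\gamma<1$, call $\mathbf u$ *$\gamma$-graded* if the coordinates of strict inequalities are positive, those of weak inequalities are negative, and
$$0<|u_1|<\gamma,\qquad 0<|u_{i+1}|<\gamma|u_i|^\Delta\quad\text{for all }i.$$
Consider the problem
$$\min\ \theta_0+\langle\mathbf u',\mathbf y\rangle\quad\text{subject to}\quad\mathbf y\in B,\quad f_i(\mathbf y)\ge u_i\ \text{ for every inequality }i.\tag{4}$$

For each $\gamma$, we construct a nonempty open set of $\gamma$-graded vectors for which (4) is feasible and every minimizer is interior to $B$ and has $|\theta_0-\mu|\le2\gamma$.

Choose $\mathbf y^0\in S$ whose coordinate $\theta_0$ is less than $\mu+\gamma$. For a suitable $\kappa>0$, restrict the strict coordinates to a nonempty open set on which they are graded and satisfy $\kappa<u_i<f_i(\mathbf y^0)$. Then $\mathbf y^0$ is feasible for every graded choice of the remaining coordinates.

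Any point of $B$ satisfying the weak inequalities, and satisfying the strict ones with margin $\kappa$, lies in $S$. By compactness, if the weak coordinates are small enough, all feasible points of (4) are within distance $\gamma$ of $S$. Take the remaining coordinates graded, this small, and also small enough that $|\langle\mathbf u',\mathbf y\rangle|\le\gamma/2$ on $B$. A minimizer is then interior to $B$ and has $\theta_0\ge\mu-\gamma$. Comparison with $\mathbf y^0$ gives $\theta_0\le\mu+2\gamma$.

By Sard's theorem, we can choose $\mathbf u$ in this open set so that, for every nonempty $I$, the vector $\mathbf u_I=(u_i)_{i\in I}$ is a regular value of $(f_i)_{i\in I}$. Take a minimizer and let $I$ be its active set. The active gradients are linearly independent, so Lagrange multipliers $\lambda$ exist. The Lagrange conditions say that $\nabla\Lambda_I=(\mathbf u_I,\mathbf u')$. By (3),
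$$R_I(\mathbf u_I,\mathbf u',\theta_0)=0.\tag{5}$$

**Step 4: passing to the limit.** Let $\gamma\downarrow0$ along a sequence on which $I$ is constant. Write
$$R_I=\sum_\alpha\mathbf u^\alpha R_{I,\alpha}(\theta_0),$$
keeping only the nonzero polynomials $R_{I,\alpha}$. Order the exponent vectors by their last differing coordinate, and let $\alpha$ be the least.

If $\alpha'$ is another exponent vector, then $|\mathbf u^{\alpha'}/\mathbf u^\alpha|<\gamma$. Indeed, if their last difference is at $i>1$, the ratio is at most $|u_i|/|u_{i-1}|^\Delta$. If it is at $i=1$, the ratio is at most $|u_1|$.

Dividing (5) by $\mathbf u^\alpha$ and taking the limit gives $R_{I,\alpha}(\mu)=0$. By Cauchy's bound, a nonzero root of a nonzero integer polynomial with coefficients of magnitude at most $H$ has magnitude greater than $1/(1+H)$. ∎

### A.5 Safe magnitudes

*Proof of Theorem 8.* Fix $\eta$ and an equilibrium $\bar\beta$ of $\Gamma(\eta)$, with realizations $\bar r$. Write $\eta_a=\bar\theta_{j(a)}$, where $\bar\theta_0$ is the largest of $p$ positive numbers, repetitions allowed. Let $T$ be the set of actions that have the best value at their information sets under $\bar\beta$. Choose integers $0\le k_a,k'_a<K$ with
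$$K\bar\beta(a)\in[k_a,k_a+1],\qquad K\bar r(a)\in[k'_a,k'_a+1].$$

For an action $a$, consider the leaves at which $a$ is its owner's last action. Let $F_a(r)$ be the sum, over these leaves, of the owner's scaled chance-weighted payoff times the opponent's realization. Consider the following system in $\theta$ and the unknowns $r,U,V,W,G$, for all colors $j$, information sets $h$ and actions $a\in h$:
$$
\begin{aligned}
&0<\theta_j\le\theta_0\le1,\qquad \sum_{a\in h}\theta_{j(a)}<1,\\
&\sum_{a\in h}r(a)=r(q(h)),\\
&r(a)\ge\theta_{j(a)}\,r(q(h)),\quad\text{with equality if }a\notin T,\\
&U(a)=F_a(r)+\sum_{h':\,q(h')=a}W(h'),\\
&G(a)=V(h)-U(a)\ge0,\quad\text{with }G(a)=0\text{ if }a\in T,\\
&W(h)=V(h)-\sum_{a\in h}\theta_{j(a)}G(a),\\
&k_a\,r(q(h))\le Kr(a)\le(k_a+1)\,r(q(h)),\qquad k'_a\le Kr(a)\le k'_a+1 .
\end{aligned}
$$
This is a $p$-parameter system with coefficients of magnitude at most $K$. Its size is at least $p$ and is $O(N)$. The given equilibrium provides a solution with $\theta=\bar\theta$.

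Conversely, in any solution all realizations are positive and define a profile $\beta$. For every action, $\beta(a)G(a)=\theta_{j(a)}G(a)$. Hence $W(h)=\sum_{a\in h}\beta(a)U(a)$, and by backward induction $U(a)$ is the value of $a$.

The set $T$ meets every information set, so $V(h)=\max_{a\in h}U(a)$. Every action played above its tremble belongs to $T$ and attains this maximum. So $\beta$ is a perturbed equilibrium. These identities also show that the solution set is bounded.

If $\bar\theta_0\le K^{-(CN/p)^p}$ for a large enough absolute constant $C$, Theorem 7 forces $\inf\theta_0=0$. Take solutions with $\theta_0\to0$ whose profiles converge. Their limit is an EFPE, and the last line of the system places it within distance $1/K$ of $\bar\beta$. ∎

*Proof of Proposition 9.* Let $T$ be the set of actions that are optimal against the given profile when their owner plays optimally afterwards. In the system above, take $p=1$ and make three changes:

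- Replace the first line by $0<\theta_0\le1$.
- Replace the third line by $r(a)>0$ for all $a$, and $r(a)\le\theta_0\,r(q(h))$ for $a\notin T$.
- Replace the sixth line by $W(h)=V(h)$.

In any solution, $U(a)$ is the value of $a$ under optimal continuation. So the solution set is bounded, and every solution defines a $\theta_0$-quasi-perfect profile. The given profile is a solution with $\theta_0=\epsilon$. For large enough $C$, Theorem 7 gives $\inf\theta_0=0$. A limit of solutions is the required QPE. ∎

*Proof of Theorem 2 and Corollary 3.* Part (a) follows from Theorem 8, since $1/K\le1/2$.

For (b), let $c_0\ge1$ be such that the games of Theorem 5 have at most $c_0pn$ nodes. Put $c=1/(2c_0)$ and $n=\lfloor N/(c_0p)\rfloor$, so that $n\ge cN/p\ge1$. Apply Theorem 5 with $\epsilon=K^{-20pn^p}\le K^{-(cN/p)^p}$.

For the corollary, Theorem 8 with $p=N$ shows that $2^{-C^N}$ is $N$-safe. Theorem 5 with $K=n=2$ and $p=\Theta(N)$ shows that a magnitude $2^{-2^{\Omega(N)}}$ is not. For $K=2$, splitting every coefficient of $\Phi$ into terms with coefficients $\pm1$ increases the size by a constant factor and gives payoffs in $\{-1,0,1\}$. ∎

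### A.6 The halving algorithm

*Proof of Theorem 10.* Suppose a stable basis $\mathcal B$ is optimal at some $\epsilon\in[K^{-n},1/6]$. For all sufficiently small trembles, its basic solution is an equilibrium strategy of Player 2. By Theorem 6(a) and compactness, its conditional probability of *reject* tends to one. Hence $\tilde r(\textit{reject})$ is eventually positive, so this variable belongs to $\mathcal B$.

Now work at $\epsilon$. The dual solution of $\mathcal B$ provides an equilibrium strategy of Player 1 and a vector $\boldsymbol\kappa\ge0$ of dual slacks for the variables $\tilde{\mathbf r}$. Against that strategy, any feasible $\tilde{\mathbf r}$ earns Player 2 his equilibrium payoff minus $\boldsymbol\kappa^\top\tilde{\mathbf r}$. The slacks vanish on the variables in $\mathcal B$, including $\tilde r(\textit{reject})$.

By Theorem 6(b), the basic solution plays *accept* with probability $1-\epsilon$. Change this one decision to play both actions with probability $1/2$. The support of $\tilde{\mathbf r}$ gains only *reject*, so $\boldsymbol\kappa^\top\tilde{\mathbf r}$ remains zero and Player 2 loses nothing. This contradicts the strict preference in Theorem 6(b).

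The algorithm therefore cannot stop while $K^{-n}\le\epsilon\le1/10$. It performs more than $n\log_2K-4$ iterations, on a game with $O(n)$ nodes. ∎
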